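\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\tp}{^{\mathrm t}}
\DeclareMathOperator{\tr}{tr}

\title{When do the sequential optimizing strategy and the universal portfolio force the same events?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the sequential optimizing strategy of Kumon, Takemura and Takeuchi with universal portfolios on individual paths of the bounded forecasting game. Let the prior have a density that is bounded above and away from zero near the origin. In dimension one the two capital processes are then bounded on exactly the same paths, so the two strategies weakly force the same events. In higher dimensions, if Reality's move set contains a neighborhood of the origin, this fails in both directions. An integral test on the extreme eigenvalues of the quadratic variation determines how much of the equivalence survives. For example, it holds on all paths with $\log\lambda_{\max}=O(\lambda_{\min}/(\log\lambda_{\min})^\gamma)$ if and only if $\gamma>2$, so the Lai--Wei condition is not sufficient. At $\gamma=2$ no universal portfolio, whatever its prior, forces everything that the sequential optimizing strategy forces. For a uniform prior we also bound the ratio of the two capitals at every round.
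\end{abstract}

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk \cite{sv}, a limit theorem is proved by exhibiting a strategy whose capital is unbounded on every path where the theorem fails. Two such strategies are available in the bounded forecasting game. Cover's universal portfolio \cite{cover,co} averages the constant betting proportions with respect to a prior. The sequential optimizing strategy (SOS) of Kumon, Takemura and Takeuchi \cite{ktt} uses the proportion that has performed best so far, with some training data included to keep each round's growth factor away from zero. Those authors derived a strong law of large numbers from SOS. They observed numerically that neither strategy is always ahead, and left a theoretical comparison open.

In this paper we ask whether the two strategies \emph{prove the same theorems}, that is, whether their capitals are bounded on the same paths. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the quadratic variation of Reality's moves. Suppose that the prior has a density bounded above and away from zero near the origin. For one betting item the answer is yes. For two or more items, provided that Reality may choose any sufficiently small vector, either capital can be unbounded while the other tends to zero. The boundary between these behaviors is given by an integral test, and lies at about
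\begin{equation}
\label{eq:border}
\log\lambda_{\max}\asymp \frac{\lambda_{\min}}{(\log\lambda_{\min})^2}.
\end{equation}
Thus the condition $\log\lambda_{\max}=o(\lambda_{\min})$, which appears in Theorem 2.2 of \cite{ktt} and in the least squares theory of Lai and Wei \cite{lw}, falls short by two logarithms. At the rate (\ref{eq:border}) no other choice of prior helps: for every prior there is a path on which SOS is unbounded and the universal portfolio is bounded.

Both strategies are now used for sequential tests of a bounded mean. Waudby-Smith and Ramdas \cite{wsr} use a version of SOS under the name GRAPA, and Orabona and Jun \cite{oj} and Agrawal and Ramdas \cite{ar} use mixtures. From this viewpoint we are asking whether the two tests reject, at all levels, the same sequences. We also give a finite-sample answer. In dimension one, with the uniform prior on the proportions available to SOS, once either capital has reached $w\ge1$ the other has reached $w/(2+\log w)^C$, however many rounds were needed.

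Earlier comparisons are of two kinds. Worst-case regret bounds (\cite{co,hak} and Lemma 3.2 of \cite{ktt}) hold on all paths, but they determine the ratio of the capitals only up to a power of the number of rounds or of the quadratic variation. They cannot decide boundedness. Finer results make stochastic assumptions. The comparison of plug-in and Bayesian forecasts goes back to Dawid \cite{dawid}. Wei \cite{wei} related predictive least squares to a log-determinant penalty, and Gr\"unwald and de Rooij \cite{gr} showed that plug-in and Bayesian codes can differ under misspecification. For the present strategies, Wang, Agrawal and Ramdas \cite{war} proved that both go bankrupt almost surely under non-degenerate i.i.d.\ fair moves in dimension one. We know of no earlier pathwise equivalence or separation of the kind proved here.

Section \ref{sec:results} defines the strategies and states the theorems. Section \ref{sec:proof} proves the positive statements, and Section \ref{sec:paths} constructs the separating paths. Section \ref{sec:discussion} lists what remains open. A matrix inequality is proved in the Appendix.

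\section{Two betting strategies and the events they force}
\label{sec:results}

We use the setting of \cite{ktt}. Let $D\subset\R^d$ be a compact set whose convex hull has the origin as an interior point.

\medskip\noindent
\textsc{Bounded Forecasting Game}\\
\textbf{Protocol:}\\
\hspace*{1em}$\cK_0:=1$.\\
\hspace*{1em}FOR $n=1,2,\dots$:\\
\hspace*{2.5em}Skeptic announces $\alpha_n\in\R^d$.\\
\hspace*{2.5em}Reality announces $x_n\in D$.\\
\hspace*{2.5em}$\cK_n:=\cK_{n-1}(1+\alpha_n\cdot x_n)$.\\
\hspace*{1em}END FOR
\medskip

Fix $\epsilon_0\in(0,1)$ and training data $x_{-n_0+1},\dots,x_0\in\R^d$ such that the set $P=\{\alpha\mid 1+\alpha\cdot x_i\ge0,\ i\le0\}$ satisfies
\begin{equation}
\label{eq:margin}
1+\alpha\cdot x\ge\epsilon_0,\qquad \alpha\in P,\ x\in D.
\end{equation}
This is the standing assumption of \cite{ktt}, and we keep it throughout. It makes $P$ a compact polytope with the origin in its interior. Sums over $i\le N$ will include the training data. Put
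\[
\Phi_N(\alpha)=\sum_{i\le N}\log(1+\alpha\cdot x_i),\qquad
s_N=\sum_{i\le N}x_i,\qquad V_N=\sum_{i\le N}x_ix_i\tp .
\]
The matrix $V_N$ is positive definite. We write $|V_N|$ for its determinant, $\lambda_N$ for its smallest eigenvalue, and
\[
L_N=\log\big(e+\lambda_{\max}(V_N)\big)\ge1 .
\]
The function $\Phi_N$ has a unique maximizer $\alpha_N^*$, which is interior to $P$. Let
\[
\phi_N=\Phi_N(\alpha_N^*)\ge0,\qquad \Lambda_N=\phi_N-\tfrac12\log|V_N| .
\]

SOS bets $\alpha_n=\alpha_{n-1}^*$, and its capital is denoted by $\cK_N^*$. A \emph{prior} is any probability measure $\pi$ on the compact convex set $\{\alpha\mid1+\alpha\cdot x\ge0,\ x\in D\}$. The corresponding universal portfolio has capital
\[
\cK_N^\pi=\int F_N(\alpha)\,\pi(d\alpha),\qquad F_N(\alpha)=\prod_{n=1}^N(1+\alpha\cdot x_n).
\]
We call $\pi$ \emph{regular} if on some neighborhood of the origin it has a density bounded above and away from zero.

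Let $\cB^*$ and $\cB^\pi$ be the sets of paths $\xi=x_1x_2\dots\in D^\infty$ on which $\cK_N^*$ and $\cK_N^\pi$, respectively, are bounded. A strategy weakly forces an event if its capital is unbounded on every path outside the event. Hence the universal portfolio weakly forces everything that SOS does if and only if $\cB^\pi\subset\cB^*$. The two weakly force the same events if and only if $\cB^\pi=\cB^*$.

\begin{theorem}
\label{thm:one}
Let $d=1$ and let $\pi$ be regular. Then
\[
\cB^*=\cB^\pi=\Big\{\xi\ \Big|\ \sup_N\Big(\frac{s_N^2}{V_N}-\log V_N\Big)<\infty\Big\}.
\]
On each path of this set, both $\log\cK_N^*$ and $\log\cK_N^\pi$ equal $s_N^2/(2V_N)-\frac12\log V_N+O(1)$.
\end{theorem}

In particular, for $d=1$ one capital tends to zero if and only if the other does.

For general $d$, call $\psi:(0,\infty)\to(0,\infty)$ \emph{admissible} if $\psi(t)/\sqrt t$ is nondecreasing. Consider the events
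\[
E_\psi:\ L_N=O(\psi(\lambda_N)),\qquad\qquad E':\ L_N=o(\lambda_N),
\]
and the integral
\[
J(\psi)=\int_1^\infty\frac{\sqrt{\psi(t)}}{t^{3/2}}\,dt .
\]
The event $E'$ is the Lai--Wei condition. Our main theorem is the following.

\begin{theorem}
\label{thm:test}
Let $\pi$ be regular and let $\psi$ be admissible.
\begin{enumerate}
\item[(i)] If $J(\psi)<\infty$, then
\[
\cB^*\cap E_\psi=\cB^\pi\cap E_\psi=\{\sup\nolimits_N\Lambda_N<\infty\}\cap E_\psi .
\]
On each path of this set, both $\log\cK_N^*$ and $\log\cK_N^\pi$ equal $\Lambda_N+O(1)$.
\item[(ii)] Suppose that $J(\psi)=\infty$, that $d\ge2$ and that $D$ contains a neighborhood of the origin. Then $E_\psi\cap E'$ contains a path on which $\cK_N^*$ is unbounded and $\cK_N^\pi\to0$. It also contains a path on which $\cK_N^\pi$ is unbounded and $\cK_N^*\to0$.
\end{enumerate}
\end{theorem}

If $\psi(t)=t/(\log t)^\gamma$ for large $t$, then $J(\psi)<\infty$ exactly when $\gamma>2$. The assumption on $D$ in (ii) holds whenever $D$ is convex.

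Priors with a pole at the origin force sharper laws than regular ones \cite{robbins,smt}, so one might hope that some prior does everything SOS does. The next theorem locates the point where this becomes impossible.

\begin{theorem}
\label{thm:any}
\begin{enumerate}
\item[(i)] Let $\pi$ have density proportional to $\|\alpha\|^{-1/2}$ on $P$. On every path of $\cB^\pi$ with $\lambda_N\to\infty$ and $L_N=o(\lambda_N/(\log\lambda_N)^2)$ we have $\cK_N^*\to0$.
\item[(ii)] Suppose that $d\ge2$ and that $D$ contains a neighborhood of the origin. For every prior $\pi$ there is a path in $\cB^\pi\setminus\cB^*$ with $\lambda_N\to\infty$ and $L_N=O(\lambda_N/(\log\lambda_N)^2)$.
\end{enumerate}
\end{theorem}

The last theorem puts no condition on the path.

\begin{theorem}
\label{thm:finite}
Let $\pi$ be uniform on $P$, and let $W_N$ be the smaller of $\max_{0\le n\le N}\cK_n^*$ and $\max_{0\le n\le N}\cK_n^\pi$. There is a constant $C$, depending only on $D$ and the training data, such that for all paths and all $N$
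\[
\Big|\log\frac{\cK_N^*}{\cK_N^\pi}\Big|\le
\begin{cases}
C\log(2+\log W_N), & d=1,\\
C\log(2+\log W_N+L_N), & d\ge2.
\end{cases}
\]
\end{theorem}

Since $L_N=O(\log N)$, the capitals stay within a power of $\log N$ of each other until both have crossed a given level. By Theorem \ref{thm:test}(ii), the term $L_N$ cannot be omitted in general for $d\ge2$.

If the moves are measure-theoretic martingale differences, then $\cK_N^*$ is a non-negative martingale, and so it is almost surely bounded. Theorems \ref{thm:one} and \ref{thm:test} therefore give the following.

\begin{proposition}
Let $x_n\in D$ be martingale differences and let $\pi$ be regular. If $d=1$, then $\sup_N|\log(\cK_N^*/\cK_N^\pi)|<\infty$ almost surely. For general $d$ this holds almost surely on $E_\psi$, for each admissible $\psi$ with $J(\psi)<\infty$.
\end{proposition}

\section{Proofs of the comparison results}
\label{sec:proof}

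We compare each log capital with $\Lambda_N$. The letters $c,C$ denote positive constants that depend only on $D$, the training data and the prior, and may change from line to line. Constants in $O(\cdot)$ may also depend on the path.

\subsection{Properties of $\Phi_N$ and $\alpha_N^*$}

Let $C_1\ge1$ be an upper bound of $1+\alpha\cdot x$ for $\alpha\in P$ and for $x$ in $D$ or in the training data. Fix a closed ball $B$, centered at the origin, in the interior of $P$. When $\pi$ is regular, we take $B$ so small that the bounds on its density hold on $B$. The negative Hessian of $\Phi_N$ is
\[
I_N(\alpha)=\sum_{i\le N}\frac{x_ix_i\tp}{(1+\alpha\cdot x_i)^2}.
\]
It satisfies $I_N(\alpha)\ge C_1^{-2}V_N$ in the interior of $P$, and $I_N(\alpha)\le CV_N$ on $B$. Writing $\|h\|_N^2=h\tp V_Nh$, we obtain from Taylor's formula
\begin{align}
\Phi_N(\alpha)&\le\phi_N-c\|\alpha-\alpha_N^*\|_N^2, &&\alpha\in P,\label{eq:upper}\\
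\Phi_N(\alpha)&\ge s_N\cdot\alpha-C\|\alpha\|_N^2, &&\alpha\in B,\label{eq:lower}
\end{align}
and also $\Phi_N(\alpha)\le s_N\cdot\alpha-c\|\alpha\|_N^2$ on $P$. Put $\alpha=0$ in (\ref{eq:upper}), and maximize the last bound over $\alpha$. This gives
\begin{equation}
\label{eq:alpha}
\lambda_N\|\alpha_N^*\|^2\le\|\alpha_N^*\|_N^2\le C\phi_N,\qquad \phi_N\le Cs_N\tp V_N^{-1}s_N .
\end{equation}

We also need the following inequality from Section 3.3 of \cite{ktt}:
\begin{equation}
\label{eq:ktt}
\sum_{i\le N}\frac{(\alpha_N^*\cdot x_i)^2}{1+\alpha_N^*\cdot x_i}\le2C_1\phi_N .
\end{equation}
To obtain it, divide $(1+t)\log(1+t)\ge t+t^2/(2C_1)$ by $1+t$, sum over $t=\alpha_N^*\cdot x_i$, and use $\nabla\Phi_N(\alpha_N^*)=0$.

\subsection{Bounding the difference between SOS and $\Lambda_N$}

Put $H_N=\log\cK_N^*-\Lambda_N$. For a given round $n\ge1$ and $i\le n$, let
\[
t_i=\alpha_{n-1}^*\cdot x_i,\qquad w_i=(1+t_i)^{-2},
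\]
and define
\[
\sigma_n=w_n\,x_n\tp I_n(\alpha_{n-1}^*)^{-1}x_n,\qquad
\tau_n=x_n\tp V_n^{-1}x_n,\qquad
b_n=\Big(1+\sum_{i\le n}(w_i-1)^2\Big)^{1/2}.
\]

\begin{lemma}
\label{lem:step}
On every path,
\begin{gather}
\big|H_n-H_{n-1}-\tfrac12(\tau_n-\sigma_n)\big|\le C\tau_n^{3/2},\label{eq:step}\\
\phi_N\le\log\cK_N^*+CL_N.\label{eq:crude}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Delta_n=\phi_n-\Phi_n(\alpha_{n-1}^*)$. Then $\log(\cK_n^*/\cK_{n-1}^*)=\phi_n-\phi_{n-1}-\Delta_n$ and $|V_{n-1}|/|V_n|=1-\tau_n$. Hence
\[
H_n-H_{n-1}=-\tfrac12\log(1-\tau_n)-\Delta_n .
\]
By (\ref{eq:margin}), $w_n\le\epsilon_0^{-2}$, and so $\sigma_n\le C\tau_n$. The quantities
\[
\frac{\sigma_n}{1-\sigma_n}=w_nx_n\tp I_{n-1}(\alpha_{n-1}^*)^{-1}x_n,\qquad
\frac{\tau_n}{1-\tau_n}=x_n\tp V_{n-1}^{-1}x_n
\]
are at most $C$, because $V_{n-1}\ge V_0$. Thus $\sigma_n,\tau_n\le1-c$.

We use a standard estimate \cite[Section 4.1]{nesterov}. If $f$ is standard self-concordant with positive definite Hessian, and $\nu^2=\nabla f\tp(\nabla^2f)^{-1}\nabla f<1$ at a point $\alpha$, with $\nu\ge0$, then
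\[
\nu-\log(1+\nu)\le f(\alpha)-\min f\le-\nu-\log(1-\nu).
\]
A sum of negative logarithms of affine functions is standard self-concordant. For $f=-\Phi_n$ and $\alpha=\alpha_{n-1}^*$ the gradient is $-x_n/(1+t_n)$, so $\nu^2=\sigma_n$. Therefore $|\Delta_n-\sigma_n/2|\le C\sigma_n^{3/2}$, which proves (\ref{eq:step}).

It also follows that $\Delta_n\le C\tau_n\le C\log(|V_n|/|V_{n-1}|)$. Summing over $n$ gives (\ref{eq:crude}), which is the regret bound of \cite{ktt}.
\end{proof}

The next lemma is the main estimate. It charges the change of $H_n$ to the separate eigenvalues of $V_n$, and the growth of an eigenvalue far above $b_n^2$ costs very little. Let $\lambda_{1,n}\le\dots\le\lambda_{d,n}$ be these eigenvalues. Each is nondecreasing in $n$. Put
\[
g_b(t)=\min(t^{-1},\,b\,t^{-3/2}).
\]

\begin{lemma}
\label{lem:main}
On every path,
\begin{equation}
\label{eq:main}
|H_n-H_{n-1}|\le C\sum_{j=1}^d\int_{\lambda_{j,n-1}}^{\lambda_{j,n}}g_{b_n}(t)\,dt .
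\end{equation}
We always have $b_n^2\le C(1+\phi_{n-1})^5$. If $\alpha_{n-1}^*\in B$, then $b_n^2\le C(1+\phi_{n-1})$. Moreover,
\begin{equation}
\label{eq:loglog}
|H_N|\le C\log\big(2+\max_{0\le n\le N}\phi_n\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $|w_i-1|=|t_i|(2+t_i)/(1+t_i)^2\ge c|t_i|$. Hence $\|\alpha_{n-1}^*\|_n^2=\sum_{i\le n}t_i^2\le Cb_n^2$. By (\ref{eq:margin}) and the Cauchy--Schwarz inequality,
\[
|w_n-1|\le C|t_n|\le C\min(1,b_n\sqrt{\tau_n}).
\]
Write
\[
\sigma_n-\tau_n=w_nx_n\tp\big(I_n(\alpha_{n-1}^*)^{-1}-V_n^{-1}\big)x_n+(w_n-1)\tau_n .
\]
By Lemma \ref{lem:matrix}(i), the first term is at most $Cx_n\tp g_{b_n}(V_n)x_n$ in absolute value. The second term and the error in (\ref{eq:step}) are at most $C\min(\tau_n,b_n\tau_n^{3/2})$, so Lemma \ref{lem:matrix}(ii) gives the same bound for them. Now (\ref{eq:main}) follows from Lemma \ref{lem:matrix}(iii).

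By (\ref{eq:ktt}) at round $n-1$ and by (\ref{eq:margin}), $\sum_{i\le n}t_i^2/(1+t_i)\le C(1+\phi_{n-1})$. Therefore $\sum_{i\le n}t_i^2$ and each $1/(1+t_i)$ are at most $C(1+\phi_{n-1})$. If $\alpha_{n-1}^*\in B$, then $1/(1+t_i)\le C$. Inserting these facts in the formula for $|w_i-1|$ gives both bounds on $b_n$.

Finally, sum (\ref{eq:main}) over $n\le N$ with $b_n$ replaced by $b=\max_{n\le N}b_n$. Since $\int_{\lambda_0}^\infty g_b(t)\,dt\le C\log(2+b)$, we obtain (\ref{eq:loglog}).
\end{proof}

\subsection{Bounding the universal portfolio from above and below}

The following is a form of Laplace's method, which was applied to universal portfolios in \cite{cover}; see also \cite{jog}. We need bounds that are uniform over paths.

\begin{lemma}
\label{lem:up}
\begin{enumerate}
\item[(i)] If $\pi$ has a density bounded away from zero on $B$, then $\log\cK_N^\pi\ge c\phi_N-CL_N$.
\item[(ii)] If $\pi$ is regular, there is $c_0>0$ such that $\phi_N+L_N\le c_0\lambda_N$ implies $\alpha_N^*\in\frac12B$ and $|\log\cK_N^\pi-\Lambda_N|\le C$.
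\item[(iii)] If $\pi$ is uniform on $P$, then $|\log\cK_N^\pi-\Lambda_N|\le C\log(2+\phi_N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cE_N=\{h\mid\|h\|_N\le\kappa\}$, with $\kappa>0$ so small that $\cE_0\subset\frac12B$. Then $\cE_N\subset\frac12B$, and the volume of $\cE_N$ is a constant times $|V_N|^{-1/2}$. By (\ref{eq:lower}), $\Phi_N\ge-C$ on the part of $\cE_N$ where $s_N\cdot h\ge0$. Also $\log F_N\ge\Phi_N-\phi_0$ on $P$. For $0\le\theta<1$, concavity of $\Phi_N$ therefore gives
\begin{equation}
\label{eq:shrink}
\int_{\theta\alpha_N^*+(1-\theta)\cE_N}F_N(\alpha)\,d\alpha\ \ge\ c(1-\theta)^de^{\theta\phi_N}|V_N|^{-1/2}.
\end{equation}

(i) Apply (\ref{eq:shrink}) with a fixed $\theta>0$ such that $\theta P\subset\frac12B$.

(ii) For small $c_0$, (\ref{eq:alpha}) gives $\alpha_N^*\in\frac12B$. Whenever $\alpha_N^*\in\frac12B$, we have $\alpha_N^*+\cE_N\subset B$, and $\Phi_N\ge\phi_N-C$ on this set. Hence, for any prior,
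\begin{equation}
\label{eq:local}
\cK_N^\pi\ge c\,e^{\phi_N}\pi(\alpha_N^*+\cE_N).
\end{equation}
For a regular prior this is the required lower bound.

For the upper bound, note that $\Phi_0$ is bounded on $B$. So (\ref{eq:upper}) gives $\int_BF_N\,d\pi\le Ce^{\Lambda_N}$. On the boundary of $B$ it gives
\[
\log F_N\le\phi_N-c\lambda_N+C\le-dL_N/2,
\]
provided that $c_0$ is small enough. The function $\log F_N$ is concave and vanishes at the origin, so the bound $-dL_N/2$ also holds on the support of $\pi$ outside $B$. That region contributes at most $e^{-dL_N/2}\le|V_N|^{-1/2}\le e^{\Lambda_N}$.

(iii) Take $1-\theta=1/(2+\phi_N)$. The lower bound follows from (\ref{eq:shrink}). For $\alpha\in P$ we have $\log F_N(\theta\alpha)\ge\theta\log F_N(\alpha)$ and $\Phi_0(\theta\alpha)\ge n_0\log(1-\theta)$. Thus by (\ref{eq:upper})
\[
\theta\log F_N(\alpha)\le\phi_N+n_0\log(2+\phi_N)-c\|\theta\alpha-\alpha_N^*\|_N^2 .
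\]
Since $\theta\ge1/2$ and $\phi_N/\theta\le\phi_N+1$, integration over $\alpha$ gives the upper bound.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:test}(i)]
Fix a path in $E_\psi$. If any one of $\log\cK_N^*$, $\log\cK_N^\pi$ and $\Lambda_N$ is bounded above, then
\begin{equation}
\label{eq:small}
\phi_N=O(L_N).
\end{equation}
This follows from (\ref{eq:crude}), Lemma \ref{lem:up}(i) and the definition of $\Lambda_N$, respectively. It suffices to show that under (\ref{eq:small}) the three sequences differ by $O(1)$.

Suppose first that $\lambda_N$ is bounded. Then $L_N$, $\phi_N$ and $\Lambda_N$ are bounded, and so is $H_N$ by (\ref{eq:loglog}). By (\ref{eq:lower}), $s_N$ is bounded. Since $F_N(\alpha)\le\exp(\alpha\cdot(s_N-s_0))$, the sequence $\log\cK_N^\pi$ is bounded above. It is bounded below by Lemma \ref{lem:up}(i).

Now suppose that $\lambda_N\to\infty$. As $\psi$ is increasing,
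\[
2\sqrt{\psi(t)/t}\le\int_t^\infty\sqrt{\psi(u)}\,u^{-3/2}\,du\to0\qquad(t\to\infty).
\]
Hence $\phi_N+L_N=o(\lambda_N)$. By Lemma \ref{lem:up}(ii), $\log\cK_N^\pi=\Lambda_N+O(1)$, and $\alpha_N^*\in B$ for large $N$. Lemma \ref{lem:main} then gives $b_n^2=O(\psi(\lambda_{n-1}))$. Every $t$ in the ranges of integration in (\ref{eq:main}) satisfies $t\ge\lambda_{n-1}$, so the integrands are $O(\sqrt{\psi(t)}\,t^{-3/2})$. For fixed $j$ these ranges do not overlap. Therefore $\sum_n|H_n-H_{n-1}|<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
For $d=1$ every path belongs to $E_\psi$ with $\psi(t)=\sqrt t$, and $J(\psi)<\infty$. If $s_N^2/V_N-\log V_N$ is bounded above, then (\ref{eq:small}) holds by (\ref{eq:alpha}). In view of the preceding proof, it remains to show that (\ref{eq:small}) implies $\phi_N=s_N^2/(2V_N)+O(1)$.

If $V_N$ is bounded, we have seen that $\phi_N$ and $s_N$ are bounded. Otherwise $\alpha=\alpha_N^*=O(\sqrt{L_N/V_N})$ by (\ref{eq:alpha}). The equation $\Phi_N'(\alpha)=0$ gives $s_N-\alpha V_N=O(\alpha^2V_N)$. Consequently
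\[
\phi_N=s_N\alpha-\tfrac12\alpha^2V_N+O(|\alpha|^3V_N)=\frac{s_N^2}{2V_N}+O(|\alpha|^3V_N),
\]
and $|\alpha|^3V_N=O(L_N^{3/2}V_N^{-1/2})\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}(i)]
Lemma \ref{lem:up}(i) gives (\ref{eq:small}), so $\|\alpha_N^*\|=o(1/\log\lambda_N)$ by (\ref{eq:alpha}). The diameter of $\cE_N$ is $O(\lambda_N^{-1/2})$. For large $N$, the density of $\pi$ is therefore at least $c\sqrt{\log\lambda_N}$ on $\alpha_N^*+\cE_N$. Since $\cK_N^\pi$ is bounded, (\ref{eq:local}) yields
\[
\Lambda_N\le-\tfrac12\log\log\lambda_N+O(1).
\]

Let $\chi(t)=\sqrt t/\log t$, which increases for $t\ge e^2$. Given $\delta>0$, Lemma \ref{lem:main} provides $n_1$ such that $\lambda_{n_1}\ge e^2$ and $b_n\le\delta\chi(\lambda_{n-1})$ for $n>n_1$. By (\ref{eq:main}),
\[
|H_N-H_{n_1}|\le C\delta\int_{e^2}^\infty\chi(\min(t,\lambda_N))\,t^{-3/2}\,dt\le C\delta(1+\log\log\lambda_N).
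\]
Thus $H_N=o(\log\log\lambda_N)$, and $\log\cK_N^*=\Lambda_N+H_N\to-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
By (\ref{eq:crude}) or Lemma \ref{lem:up}(i), we have $\phi_n\le C(\log W_N+L_n)$ for $0\le n\le N$. The bound for $d\ge2$ follows from (\ref{eq:loglog}) and Lemma \ref{lem:up}(iii).

Let $d=1$. Let $T\ge2$ be a constant multiple of $1+\log W_N$, so large that $n\le N$ and $V_n\ge T$ imply $\phi_n+L_n\le c_0V_n$. By (\ref{eq:main}) and $g_b(t)\le1/t$, the rounds with $V_{n-1}<T$ change $H$ by at most $C\log T$ in total. In the other rounds $\alpha_{n-1}^*\in B$, so $b_n^2\le C(T+L_{n-1})$. Their total contribution is at most
\[
C\int_T^\infty\sqrt{T+\log(e+t)}\;t^{-3/2}\,dt\le C .
\]
Hence $|H_N|\le C\log T$. The same bound holds for $|\log\cK_N^\pi-\Lambda_N|$. If $V_N\ge T$, this follows from Lemma \ref{lem:up}(ii). If $V_N<T$, then $\phi_N\le CT$, and it follows from Lemma \ref{lem:up}(iii).
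\end{proof}

\section{Paths that separate the two strategies}
\label{sec:paths}

In this section $d\ge2$ and $D$ contains a neighborhood of the origin. Multiplying the moves and the training data by a constant, and dividing the proportions by it, changes no capital. It replaces $\psi(t)$ by $\psi(ct)$ for some $c>0$, which preserves admissibility and the divergence of $J$. We may therefore assume that
\begin{equation}
\label{eq:ball}
D\supset\{x\mid\|x\|\le2\}.
\end{equation}
Then $P$ and the support of every prior lie in $\{\|\alpha\|\le1/2\}$.

Reality will use the first item to create a gap between the two strategies. She moves $\alpha_n^*$ slightly away from the origin, and then plays moves that are skewed toward the bet or against it. This enriches both strategies, so she first impoverishes both by oscillating in the other items. Zimmert, Agarwal and Kale \cite{zak} also steer a regularized leader to chosen positions, in order to make its regret large. Here the steering must be small and the hindsight capital must be controlled.

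\subsection{Construction of the path}

Let $\eta\in\{-1,1\}$, and let $a_k>0$ satisfy
\begin{equation}
\label{eq:ak}
a_k\to0,\qquad A_k:=a_1+\dots+a_k\to\infty,\qquad \liminf_k\frac{a_{k+1}}{a_k}\ge\frac1{\sqrt2}.
\end{equation}
Put $\varepsilon_k=(-1)^k$ and $q_k=\lceil a_k4^k\rceil\sim a_k4^k$. Let $e_1,\dots,e_d$ be the standard basis. Even integers $0=u_0\le u_1\le\cdots$ will be chosen below. The path consists of stages $k=1,2,\dots$, and stage $k$ has four steps:
\begin{enumerate}
\item[(a)] for each $j=2,\dots,d$, the pair $e_j,-e_j$ is played $(u_k-u_{k-1})/2$ times;
\item[(b)] the move $\eta\varepsilon_ke_1$ is played $q_k$ times;
\item[(c)] the triple $2\varepsilon_ke_1,\,-\varepsilon_ke_1,\,-\varepsilon_ke_1$ is played $4^k$ times;
\item[(d)] the move $-\eta\varepsilon_ke_1$ is played $q_k$ times.
\end{enumerate}
Let $N_k$ be the last round of step (b). Let $v_k$ and $m_k$ be the sums of the squares and of the cubes of the first coordinates of $x_1,\dots,x_{N_k}$. Since $q_1+\dots+q_k=o(4^k)$,
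\begin{equation}
\label{eq:vm}
v_k=(2+o(1))4^k,\qquad \varepsilon_km_k=-\big(\tfrac65+o(1)\big)4^k .
\end{equation}
For $\alpha=(\alpha^1,\dots,\alpha^d)\tp$ we have
\begin{equation}
\label{eq:product}
F_{N_k}(\alpha)=f_k(\alpha^1)\prod_{j=2}^d\big(1-(\alpha^j)^2\big)^{u_k/2},
\end{equation}
where $f_k$ does not depend on the choice of $u_1,u_2,\dots$.

Let $h_k=\max_{|z|\le1/2}\log f_k(z)$, attained at $z_k$. The function $\log f_k$ vanishes at $0$, where its slope is $\eta\varepsilon_kq_k$. Its second derivative is at most $-v_k/4$ on $(-1/2,1/2)$, and equals $-v_k(1+O(|z|))$ near $0$. Hence
\begin{equation}
\label{eq:hk}
z_k=O(a_k),\qquad h_k\sim\frac{q_k^2}{2v_k}\sim\frac{a_k^24^k}4,\qquad
f_k(z)\le e^{h_k-v_k(z-z_k)^2/8}\quad(|z|\le\tfrac12).
\end{equation}

Define $\tilde u_k$ by
\[
\frac{d-1}2\log\tilde u_k=h_k-k\log2+\frac{\eta A_k}4,
\]
and let $u_k$ be the least even integer not below $\max(\tilde u_k,u_{k-1},4^{k+1})$. By (\ref{eq:ak}), $\liminf h_{k+1}/h_k\ge2$ and $A_k=o(k)$. So $\tilde u_k$ is eventually increasing and larger than $4^{k+1}$, and $\tilde u_k\le u_k\le\tilde u_k+2$ for large $k$. Thus
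\begin{equation}
\label{eq:uk}
h_k-k\log2-\frac{d-1}2\log u_k=-\frac{\eta A_k}4+O(1).
\end{equation}
This defines the path. It depends neither on the training data nor on the prior.

\begin{lemma}
\label{lem:path}
Consider this path in any game satisfying (\ref{eq:margin}) and (\ref{eq:ball}). Uniformly over the rounds $n$ of stage $k\ge2$, the following hold as $k\to\infty$.
\begin{enumerate}
\item[(i)] $F_n(\alpha)\le2\max(1,F_{N_k}(\alpha))$ for $\|\alpha\|\le1/2$.
\item[(ii)] $4^k\le\lambda_n=O(4^k)$ and $\phi_n+L_n=O(a_k^24^k)$.
\item[(iii)] $\Lambda_n\le-\eta A_k/4+O(1)$ and $\Lambda_{N_k}=-\eta A_k/4+O(1)$.
\item[(iv)] $H_n=(3\eta/8+o(1))A_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) All factors $1+\alpha\cdot x_i$, $i\ge1$, lie in $[0,2]$. Since $1+t\le e^t$, their product over a block of moves with sum zero is at most $1$. Hence $F_n\le1$ after each complete pair of step (a) and at both ends of the stage. Likewise $F_n\le F_{N_k}$ after each complete triple of step (c). An incomplete pair or triple contributes a factor of at most $2$. Within each of steps (b) and (d), $F_n(\alpha)$ is monotone in $n$. This proves (i).

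(ii) and (iii) By (i), $\phi_n\le h_k+O(1)$. Evaluating $\Phi_{N_k}$ at $z_ke_1$ gives $\phi_{N_k}\ge h_k-o(1)$. The matrix $V_n-V_0$ is diagonal. Its first entry is at least $6\cdot4^{k-1}$ and is $O(4^k)$. The other entries lie between $u_{k-1}\ge4^k$ and $u_k$, and $\log u_k=O(h_k)$. This proves (ii).

In steps (b)--(d) we have $\frac12\log|V_n|=k\log2+\frac{d-1}2\log u_k+O(1)$, so (iii) follows there from (\ref{eq:uk}). In step (a) we have $F_n\le2$, and hence $\phi_n=O(1)$. Thus $\Lambda_n\le-k\log2+O(1)$, which suffices because $A_k=o(k)$.

(iv) By (ii) and (\ref{eq:alpha}), $\|\alpha_n^*\|=O(a_k)\to0$. Consider a move $x_n=ye_j$. Let $\beta$ be the $j$-th coordinate of $\alpha_{n-1}^*$, let $y_i$ be the $j$-th coordinate of $x_i$, and put
\[
s=\sum_{i=1}^ny_i,\qquad v=\sum_{i=1}^ny_i^2,\qquad m=\sum_{i=1}^ny_i^3 .
\]
The gradient of $\Phi_0$ is bounded on $B$. The $j$-th coordinate of $\nabla\Phi_{n-1}(\alpha_{n-1}^*)=0$ therefore reads $\sum_{i=1}^{n-1}y_i/(1+\beta y_i)=O(1)$. It follows that
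\begin{equation}
\label{eq:beta}
\beta=(1+o(1))\,\frac{s+O(1)}v .
\end{equation}

The training data contribute to $I_n(\alpha_{n-1}^*)$ a positive definite matrix of bounded norm. The remaining part is diagonal, with $j$-th entry
\[
\sum_{i=1}^n\frac{y_i^2}{(1+\beta y_i)^2}=v-2\beta m+O(\beta^2v).
\]
Since inversion reverses the matrix order,
\[
\tau_n=\frac{y^2}{v+O(1)},\qquad
\sigma_n=\frac{y^2\,(1-2\beta y+O(\beta^2))}{v-2\beta m+O(\beta^2v+1)} .
\]
As $|m|\le2v$, the estimate (\ref{eq:step}) becomes
\begin{equation}
\label{eq:skew}
H_n-H_{n-1}=\frac{y^2}v\Big[\beta\Big(y-\frac mv\Big)+O(\beta^2)\Big]+O\Big(\frac{y^2}{v^{3/2}}\Big).
\end{equation}

For each $j$, the last term has a finite sum over the whole path, and we leave it aside. In step (a) we have $s=O(1)$, so $\beta=O(1/v)$, and the first term is summable as well. Steps (b) and (d) together contribute $O(q_ka_k4^{-k})=O(a_k^2)$.

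In step (c), $v$ runs from $(2+o(1))4^k$ to $(8+o(1))4^k$. By (\ref{eq:beta}), $\beta=(1+o(1))\eta\varepsilon_kq_k/v$. Each triple adds $6$ to both $v$ and $\varepsilon_km$, so (\ref{eq:vm}) gives $v-\varepsilon_km=(16/5+o(1))4^k$ throughout the step. By (\ref{eq:skew}), one triple contributes
\[
\frac{6\eta q_k}{v^2}\Big(\frac{v-\varepsilon_km}v+o(1)\Big).
\]
The whole step therefore contributes
\[
(\eta+o(1))\,q_k\cdot\frac{16}5\,4^k\int_{2\cdot4^k}^{8\cdot4^k}\frac{dv}{v^3}=\Big(\frac{3\eta}8+o(1)\Big)a_k,
\]
and any initial part of it contributes $O(a_k)$. Summing over the stages and using $A_k\to\infty$ proves (iv).
\end{proof}

\subsection{Regular priors}

\begin{proof}[Proof of Theorem \ref{thm:test}(ii)]
Let $a_k'=\min(1,2^{-k}\sqrt{\psi(4^k)})$. Since $\psi$ is increasing and $J(\psi)=\infty$, we have $\sum_ka_k'=\infty$. Admissibility gives $a_{k+1}'\ge a_k'/\sqrt2$. Put
\[
a_k=\frac{a_k'}{a_1'+\dots+a_k'} .
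\]
The series $\sum_ka_k$ diverges by the Abel--Dini theorem, so (\ref{eq:ak}) holds. Also $a_k^24^k=O(\psi(4^k))$.

By Lemma \ref{lem:path}(ii), the path lies in $E_\psi\cap E'$ and satisfies $\phi_n+L_n=o(\lambda_n)$. Hence $\log\cK_n^\pi=\Lambda_n+O(1)$ by Lemma \ref{lem:up}(ii). For $n$ in stage $k$, parts (iii) and (iv) of Lemma \ref{lem:path} now give
\begin{align*}
\eta=1:&\quad \log\cK_{N_k}^*=\big(\tfrac18+o(1)\big)A_k, &\log\cK_n^\pi&\le-\tfrac14A_k+O(1);\\
\eta=-1:&\quad \log\cK_{N_k}^\pi=\tfrac14A_k+O(1), &\log\cK_n^*&\le-\big(\tfrac18+o(1)\big)A_k .
\end{align*}
These are the two required paths.
\end{proof}

\subsection{Arbitrary priors}

An arbitrary prior may be concentrated exactly where our path needs it. We avoid this by rotating and rescaling the path at random.

\begin{proof}[Proof of Theorem \ref{thm:any}(ii)]
Let $\xi$ be the path with $\eta=1$ and $a_k=4(d+2)/k$. In this proof $F_n$ always refers to $\xi$. By (\ref{eq:uk}),
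\begin{equation}
\label{eq:peak}
e^{h_k}\,2^{-k}\,u_k^{-(d-1)/2}=O(k^{-d-2}).
\end{equation}
Let $R=\rho Q$, where $\rho$ is uniform on $[1/2,1]$ and $Q$ is an independent, Haar distributed orthogonal matrix. By (\ref{eq:ball}), $R\xi=(Rx_n)_{n\ge1}$ is a path in $D$.

The capital of SOS on $R\xi$ equals its capital on $\xi$ in the game with move set $R^{-1}D$ and training data $R^{-1}x_i$, $i\le0$. That game satisfies (\ref{eq:margin}) and (\ref{eq:ball}). By Lemma \ref{lem:path}, for every value of $R$ the capital of SOS is unbounded on $R\xi$. Moreover, $R\xi$ has $\lambda_n\asymp4^k$ and $L_n=O(4^k/k^2)$ in stage $k$, so it satisfies the stated eigenvalue conditions.

It remains to show that $\cK_n^\pi(R\xi)=\int F_n(R\tp\alpha)\,\pi(d\alpha)$ is bounded for some $R$. By Lemma \ref{lem:path}(i), it is enough to consider $n=N_k$. For $\|\zeta\|\le1/2$ we have $F_{N_k}(\zeta)\le\exp(q_k\|\zeta\|)$. Hence
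\[
\cK_{N_k}^\pi(R\xi)\le e+X_k,\qquad
X_k=\int_{\|R\tp\alpha\|>1/q_k}F_{N_k}(R\tp\alpha)\,\pi(d\alpha).
\]
For fixed $\alpha\ne0$, the vector $\zeta=R\tp\alpha$ is spherically symmetric, and its length is uniform on $[\|\alpha\|/2,\|\alpha\|]$. Its density is thus at most $C\|\zeta\|^{-d}$, where $C$ depends only on $d$. By Fubini's theorem,
\[
\mathbb E X_k\le C\int_{1/q_k<\|\zeta\|\le1/2}F_{N_k}(\zeta)\,\|\zeta\|^{-d}\,d\zeta .
\]

We split this integral at $\|\zeta\|=a_k/8$ and use (\ref{eq:product}). Each coordinate $j\ge2$ contributes a factor $O(u_k^{-1/2})$. By (\ref{eq:hk}) and (\ref{eq:peak}), the outer part is
\[
O\big(a_k^{-d}\,e^{h_k}\,2^{-k}\,u_k^{-(d-1)/2}\big)=O(k^{-2}).
\]
On the inner part, $\log f_k(\zeta^1)\le q_ka_k/8=(\frac12+o(1))h_k$. So this part is
\[
O\big(q_k^d\,e^{(1/2+o(1))h_k}\,u_k^{-(d-1)/2}\big)=O\big(q_k^d\,2^k\,e^{-(1/2+o(1))h_k}\big),
\]
which is summable because $h_k\asymp4^k/k^2$. Therefore $\sum_kX_k<\infty$ almost surely, and almost every $R$ gives a path in $\cB^\pi\setminus\cB^*$.
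\end{proof}

\section{Concluding discussion}
\label{sec:discussion}

Formula (\ref{eq:skew}) explains the role of the dimension. SOS gains on the universal portfolio when the new moves are skewed toward its current bet more than the old ones were, and it loses in the opposite case. The effect is proportional to the size of the bet. With one item, a bet large enough to matter has already made both capitals large. With two items, Reality can offset that profit by oscillating in the second item, which makes $\lambda_{\max}$ large. The integral $J(\psi)$ measures the total effect that she can obtain in this way.

Our separating paths use moves of several lengths. We have not determined the threshold for move sets that contain no neighborhood of the origin, such as the sphere in the limit order game of \cite{ktt}, although the positive results apply to them. The case $\epsilon_0=0$ is not covered.

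Finally, the separating paths lie outside $\cB^*\cap\cB^\pi$, so they belong to a null set of every martingale law. We do not know whether the same integral test is sharp for the almost sure boundedness of $\log(\cK_N^*/\cK_N^\pi)$ under martingale laws.

\appendix
\section{A reweighting lemma}

For a positive definite matrix $V$, the matrix $g_b(V)$ is defined by applying $g_b(t)=\min(t^{-1},bt^{-3/2})$ to the eigenvalues. Part (iii) below is a case of Klein's trace inequality. Related bounds for sums of $x_n\tp V_n^{-p}x_n$ are studied in \cite{cva}.

\begin{lemma}
\label{lem:matrix}
Let $x_i\in\R^d$ be finitely many vectors with $\|x_i\|\le r$, and suppose that $V=\sum_ix_ix_i\tp$ is positive definite, with eigenvalues $\mu_1\le\dots\le\mu_d$. Let $w_i\ge\omega>0$ and $I=\sum_iw_ix_ix_i\tp$. Let $b>0$ satisfy $b^2\ge\sum_i(w_i-1)^2$. For $\|x\|\le r$ put $\tau=x\tp V^{-1}x$. Then the following hold, with $C$ depending only on $d,r,\omega$.
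\begin{enumerate}
\item[(i)] $|x\tp I^{-1}x-\tau|\le Cx\tp g_b(V)x$.
\item[(ii)] $\min(\tau,b\tau^{3/2})\le Cx\tp g_b(V)x$.
\item[(iii)] If $V'=V-xx\tp$ is positive definite, with eigenvalues $\mu_1'\le\dots\le\mu_d'$, then
\[
x\tp g_b(V)x\le\sum_{j=1}^d\int_{\mu_j'}^{\mu_j}g_b(t)\,dt .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_d$ be orthonormal eigenvectors of $V$. For real numbers $\gamma_i$ and $y\in\R^d$, the Cauchy--Schwarz inequality gives
\begin{align}
\sum_i|\gamma_i|(x_i\cdot y)^2&\le d\sum_j(y\cdot p_j)^2\sum_i|\gamma_i|(x_i\cdot p_j)^2,\label{eq:cs1}\\
\sum_i|\gamma_i|(x_i\cdot p_j)^2&\le\min\Big(\mu_j\max_i|\gamma_i|,\ r\sqrt{\mu_j}\,\Big(\sum_i\gamma_i^2\Big)^{1/2}\Big).\label{eq:cs2}
\end{align}

(i) For the upper bound take $y=V^{-1}x$, so that $x=\sum_i(x_i\cdot y)x_i$. For every $z\in\R^d$,
\[
(z\cdot x)^2\le z\tp Iz\,\sum_i\frac{(x_i\cdot y)^2}{w_i}.
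\]
Taking $z=I^{-1}x$ gives
\[
x\tp I^{-1}x-\tau\le\sum_i\gamma_i(x_i\cdot y)^2,\qquad \gamma_i=w_i^{-1}-1 .
\]
Here $|\gamma_i|\le\max(1,1/\omega)$ and $\sum_i\gamma_i^2\le b^2/\omega^2$. Since $y\cdot p_j=(x\cdot p_j)/\mu_j$, the right-hand side is at most $Cx\tp g_b(V)x$ by (\ref{eq:cs1}) and (\ref{eq:cs2}).

For the lower bound take instead $y=\sum_{j:\mu_j\ge b^2}\mu_j^{-1}(x\cdot p_j)p_j$. Then
\[
x\tp I^{-1}x\ge2x\cdot y-y\tp Iy=\tau-\sum_{j:\mu_j<b^2}\frac{(x\cdot p_j)^2}{\mu_j}-\sum_i(w_i-1)(x_i\cdot y)^2 .
\]
By (\ref{eq:cs1}) and (\ref{eq:cs2}), the last sum is at most $dr\sum_{j:\mu_j\ge b^2}(x\cdot p_j)^2\,b\mu_j^{-3/2}$. This proves (i), because $g_b(t)$ equals $1/t$ for $t<b^2$ and $bt^{-3/2}$ for $t\ge b^2$.

(ii) Choose $j$ with $\tau\le d(x\cdot p_j)^2/\mu_j$. Then $\sqrt\tau\le r\sqrt{d/\mu_j}$, and hence
\[
\min(\tau,b\tau^{3/2})\le C(x\cdot p_j)^2g_b(\mu_j)\le Cx\tp g_b(V)x .
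\]

(iii) Let $G$ be a primitive of $g_b$. It is concave. If $p_1',\dots,p_d'$ are orthonormal eigenvectors of $V'$, then
\[
\tr\big[G(V)-G(V')-g_b(V)(V-V')\big]
=\sum_{j,l}(p_j\cdot p_l')^2\big[G(\mu_j)-G(\mu_l')-g_b(\mu_j)(\mu_j-\mu_l')\big].
\]
Each bracket on the right is non-negative. Since $V-V'=xx\tp$, this is the assertion.
\end{proof}

\end{document}
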